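# The Minimax Regret of Adversarial Bandits Against Adaptive Opponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In prediction with full information, the minimax regret is known together with its leading constant. We determine this constant under bandit feedback, for the expected regret against an opponent who sees the learner's past actions. With $K$ arms and $T$ rounds, the value of the game is $T\,\Gamma(K\log K/T)+O(\sqrt{KT})$, where $\Gamma(x)$ is the largest difference between two Bernoulli means at Kullback–Leibler divergence at most $x$. As $K\to\infty$, the first term is asymptotically exact for every horizon, and it equals $(1+o(1))\sqrt{KT\log K/2}$ when $T\gg K\log K$. With advice from $N\ge K$ experts and $T\gg K\log N$, the value is
$$(1+o(1))\sqrt{KT/2}\,\Big(\sqrt{\log N}+\sqrt{\log (N/K)}\Big).$$
One explicit algorithm attains both values.

**Keywords:** Adversarial bandits, adaptive adversary, minimax regret, expert advice, profile likelihood.

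## 1 Introduction

Repeated decision-making against an unknown opponent is a basic model of online learning. The learner is compared with the action that turns out best in hindsight. When the gains of all $K$ actions are revealed after every round, the smallest regret that can be guaranteed over $T$ rounds is asymptotically $\sqrt{T\log K/2}$ (Cesa-Bianchi et al., 1997).

The bandit version reveals only the gain of the chosen action (Auer et al., 2002), and its value has been harder to find. If the opponent reacts to the learner, then the best action itself depends on the learner's random choices. Guarantees against each fixed action, known as *pseudo-regret* bounds, no longer control the regret. The expected regret is now known to have order $\sqrt{KT\log K}$, but the upper and lower bounds have different constants. We close this gap.

**Main contributions.** We give an algorithm, two adversaries, and an analysis showing that they match.

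- (Algorithm) We design optimistic gain estimates by profiling the unknown means out of a Bernoulli likelihood. Their bias has the optimal constant at every horizon.
- (Adversaries and insights) The first adversary hides superior arms by capping the learner's posterior. The second shows the learner fair coin flips, while making the true gains fluctuate up to twice as much as their importance-weighted estimates.
- (Theory) We determine the minimax expected regret of the $K$-armed bandit up to an additive $O(\sqrt{KT})$, for all $K$ and $T$. We also find the leading constant for bandits with expert advice.

**Related work.** Auer et al. (2002) proved an $O(\sqrt{KT\log (KT)})$ regret bound against adaptive opponents using biased estimates, and Beygelzimer et al. (2011) extended the method to expert advice. The smallest leading constant we know of is due to Neu (2015), whose bounds have leading terms $2\sqrt{2KT\log K}$ and $2\sqrt{2KT\log N}$. We improve the first by a factor of four and the second by a factor between two and four, and show that no further improvement is possible.

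Audibert and Bubeck (2010) removed the logarithm for pseudo-regret and for oblivious opponents, leaving the adaptive case open. Zimmert and Lattimore (2019) obtained the leading term $\sqrt{2KT}$ for pseudo-regret. With expert advice, the pseudo-regret has order $\sqrt{KT\log(N/K)}$ (Kale, 2014; Ito, 2024; Chase et al., 2025). The work closest to our lower bounds is Bacchiocchi et al. (2026). They prove that the realized regret can be forced to order $\sqrt{KT\log K}$ with constant probability when $T\gtrsim K\log K$. The necessity of the logarithm is therefore known, and our concern is the exact first-order value.

Several tools come from earlier work. The function $\Gamma$ inverts the sharp form of Pinsker's inequality (Vajda, 1970; Fedotov et al., 2003). Our weights are implicitly normalized in the sense of Audibert and Bubeck (2010). Logarithmic transforms of importance weights appear in off-policy evaluation (Sakhi et al., 2024). The second adversary uses posterior matching from feedback communication (Horstein, 1963; Shayevitz and Feder, 2011). Its effect is a discrete counterpart of the noncanonical representations of Brownian motion (Lévy, 1956).

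**Outline.** Section 2 defines the game. Section 3 presents the algorithm, and Section 4 the adversaries. Section 5 states the minimax theorems, and Section 6 discusses what remains open. The proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$ and use natural logarithms. A *sign* is a $\{-1,1\}$-valued random variable. The Bernoulli divergence is $\mathrm{kl}(u,v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}$. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$.

## 2 Preliminaries

### 2.1 The bandit game

There are $K\ge2$ arms, $N\ge K$ experts and $T$ rounds. In round $t$, the adversary chooses gains $g_t\in[0,1]^K$ and advice $e_t:[N]\to[K]$. These may depend on all earlier rounds and on private randomness. The learner sees $e_t$, forms a distribution $p_t$ from its observations, draws $I_t\sim p_t$, and observes $g_{t,I_t}$. Its regret is
$$
R_T=\max_{j\in[N]}\sum_{t=1}^T g_{t,e_t(j)}-\sum_{t=1}^T g_{t,I_t}.
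$$

**Example 2.1 (Bandit with expert advice).** With unrestricted advice, the value of the game is
$$V(K,N,T)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E R_T.$$

**Example 2.2 (Multi-armed bandit).** Take $N=K$ and $e_t(j)=j$ for all $t$ and $j$. We denote the value by $V(K,T)$.

The adversary may be tailored to the learner's strategy, so it can compute $p_t$. It never sees $I_t$ before choosing $g_t$. Duplicating experts and appending rounds with zero gains shows that $V(K,N,T)$ is nondecreasing in $N$ and $T$, and is at least $V(K,T)$.

### 2.2 Optimistic estimation and its costs

The standard approach feeds upward-biased gain estimates to a full-information algorithm. It pays for the bias, for the chance that some expert is still underestimated, and for the regret of that algorithm. The usual tuning makes all three costs comparable. To reach the exact value, we must balance the first two optimally for every sampling probability, however small. We must also make the third depend on $\log(N/K)$ rather than $\log N$.

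## 3 A profile-likelihood algorithm

Suppose that an ordinary arm has mean $u$ and a superior arm has mean $v$. Missing the superior arm costs $v-u$ per round, while each pull of an ordinary arm supplies $\mathrm{kl}(u,v)$ units of evidence against its being superior. The learner only needs to know which arm is best, so $u$ and $v$ are nuisance parameters. We eliminate them by maximization:
$$
\Gamma(x)=\max\{v-u:\ \mathrm{kl}(u,v)\le x\},\qquad
c(\kappa)=\max_{u,v\in[0,1]}\Big\{v-u-\frac{\mathrm{kl}(u,v)}{\kappa}\Big\}.
$$
For $\kappa>0$, put $z(\kappa)=\kappa/(1-e^{-\kappa})$ and $\alpha(\kappa)=(z(\kappa)-1)/\kappa$. The next lemma is proved in Appendix A.1.

**Lemma 3.1.**

1. We have $\kappa c(\kappa)=z(\kappa)-1-\log z(\kappa)$. The unique maximizer is $v=\alpha(\kappa)\in(0,1)$ and $u=\alpha(\kappa)\kappa/(e^\kappa-1)\in(0,1/2]$.
2. The function $c$ is increasing and concave, and $0\le c(\kappa)\le\min\{1,\kappa/8\}$.
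3. If $g\in[0,1]$ and $x=\kappa(g-\alpha(\kappa))$, then $x<1$ and $-\log(1-x)-x\le\kappa c(\kappa)$.
4. For every $x>0$ there is $\kappa>0$ such that $\Gamma(x)=c(\kappa)+x/\kappa$ and the pair in Part 1 attains $\Gamma(x)$. The function $\Gamma$ is concave, and
$$\max\Big\{\tfrac12\sqrt{1-e^{-2x}},\ 1-e^{-x}\Big\}\le\Gamma(x)\le\min\{1,\sqrt{x/2}\}.$$

For binary $g$, the quantity $1-\kappa(g-\alpha(\kappa))$ is the likelihood ratio of $\mathrm{Bernoulli}(u)$ to $\mathrm{Bernoulli}(v)$ at the maximizing pair. Algorithm 1 builds its estimates from a slightly shrunken version of this ratio.

> **Algorithm 1: Optimistic estimation by profile likelihood**
>
> **Input:** $\lambda,\eta>0$ and $M\ge1$. Set $\hat G_{0,j}=0$ for all $j\in[N]$.
>
> **For** $t=1,\dots,T$:
>
> **Step 1.** Find the unique $\nu_t>\max_j\hat G_{t-1,j}$ for which the weights
> $$q_{t,j}=\frac{1}{M\big(e^{\eta(\nu_t-\hat G_{t-1,j})}-1\big)}$$
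> sum to one. Set $p_{t,a}=\sum_{j:\,e_t(j)=a}q_{t,j}$ and draw $I_t\sim p_t$.
>
> **Step 2.** For each arm with $p_{t,a}>0$, set $\alpha_{t,a}=\alpha\big((\lambda+\eta/2)/p_{t,a}\big)$ and
> $$\hat g_{t,a}=\alpha_{t,a}-\frac{\mathbf 1(I_t=a)}{\lambda}\log\Big(1-\frac{\lambda(g_{t,a}-\alpha_{t,a})}{p_{t,a}}\Big).$$
> Update $\hat G_{t,j}=\hat G_{t-1,j}+\hat g_{t,e_t(j)}$.

Part 3 of Lemma 3.1 shows that the logarithm is well defined.

**Remark 3.1 (Computation).** A round requires one monotone scalar equation and $O(N)$ further operations.

**Remark 3.2 (The role of $M$).** Weights well below $1/M$ behave like exponential weights, and larger ones grow faster. The algorithm therefore pays only for narrowing $N$ experts down to about $M$.

The following guarantee is proved in Appendix A.2.

**Proposition 3.2.** Against every adversary, Algorithm 1 satisfies
$$
\mathbb ER_T\le Tc(\lambda K)+\frac{\log N}{\lambda}+\frac{1+\log(1+N/M)}{\eta}+\eta T\Big(\frac K8+32M\Big).
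$$
With the best $\lambda$ and $\eta$, this becomes
$$
\mathbb ER_T\le T\,\Gamma\Big(\frac{K\log N}{T}\Big)+\sqrt{\frac{(K+256M)T}{2}\Big[1+\log\Big(1+\frac NM\Big)\Big]}. \tag{1}
$$

## 4 Adversaries and new insights

### 4.1 Hiding superior arms

The first adversary starts with many superior arms and withdraws them at random when the learner becomes suspicious.

**Example 4.1 (Capping the posterior).** Fix $0<u<v<1$ and $\rho\in(0,1/2]$. Each arm is initially *live* with probability $\rho$, independently, and is otherwise *dead*. Live arms pay $\mathrm{Bernoulli}(v)$ gains and dead arms pay $\mathrm{Bernoulli}(u)$ gains.

The adversary maintains numbers $\pi_a$, initially equal to $\rho$. Write $P_w$ for the $\mathrm{Bernoulli}(w)$ mass function. When the learner pulls $a$ and observes $y$, the adversary computes
$$\pi'=\frac{\pi_aP_v(y)}{\pi_aP_v(y)+(1-\pi_a)P_u(y)}.$$
If $\pi'>\rho$, it makes arm $a$ dead with probability $1-\rho/\pi'$. It then sets $\pi_a=\min\{\pi',\rho\}$. Dead arms stay dead.

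By Bayes' rule and induction, the statuses are independent given the learner's observations, and arm $a$ is live with conditional probability $\pi_a\le\rho$. Hence the learner earns at most $u+\rho(v-u)$ per round in expectation. On the other hand, eliminating every live arm takes about $\log K$ units of evidence per arm. See Appendix B.1 for the proof of the next lemma.

**Lemma 4.1.** Let $T\ge K$, with $K$ above a universal constant. Put $\Lambda=\log K$, $\rho=1/\Lambda$ and $\ell=\Lambda-4\log\Lambda-1$. Let $(u,v)$ be the pair attaining $\Gamma(K\ell/T)$. Against every learner, some arm is live after round $T$ with probability $1-O(1/\Lambda)$.

### 4.2 Amplifying what the learner sees

With many experts, some look good purely by chance. The second adversary turns this apparent advantage into a larger real one. It relies on the following fact, proved in Appendix B.2. Let $h(u)=\log\frac u{1-u}$.

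**Lemma 4.2.** Let $U$ be uniform on $(0,1)$ and $\delta\in[0,1/2]$. Let $Y$ be a sign with $\mathbb E[Y\mid U]=\delta(1-2U)$, and define the *update*
$$U^+=U+\delta YU(1-U).$$
Then $Y$ is fair, $U^+$ is uniform and independent of $Y$, and, uniformly in $U$ and $Y$,
$$
h(U^+)-h(U)=\delta\Big(Y-\tfrac12\mathbb E[Y\mid U]\Big)+O(\delta^3). \tag{2}
$$

Under repeated updates, the left side of (2) telescopes. The conditional means therefore add up to about twice the sum of the signs, although the signs are independent fair coins.

Fix $\gamma\in(0,1/10)$ and define
$$
H=\log N,\quad A=\log\frac NK,\quad r=\sqrt{\frac AH},\quad B=\Big\lceil\frac H{\gamma^4}\Big\rceil,\quad \zeta=\Big(\frac{KH}T\Big)^{1/3},\quad \varepsilon=\frac{\gamma\zeta}K .
$$

**Assumption 4.1.** We have $K\to\infty$, $T/(KH)\to\infty$, $H\le\sqrt K$ and $A\ge\gamma H$. Moreover, $B$ divides $T$.

The last three conditions are removed in Appendix C.3.

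**Example 4.2 (Posterior matching).** Split time into $B$ equal blocks. Draw in advance a table of independent uniform arms, one for each block and expert. Each expert recommends its table entry throughout the block. At the start of each block, draw fresh independent uniform states $U_1,\dots,U_K$. In round $t$, set
$$
\sigma_{t,a}=\frac1{p_{t,a}+\gamma/K},\qquad \tau_{t,a}=\Big(\frac{2\sigma_{t,a}}{1+r}-p_{t,a}\sigma_{t,a}^2\Big)^{1/2}>0,
$$
and proceed as follows.

- Draw independent signs $Y_{t,a}$ with means $\varepsilon\sigma_{t,a}(1-2U_a)$, and set $g_{t,a}=(1+Y_{t,a})/2$.
- After the pull, update $U_{I_t}$ using $Y_{t,I_t}$ and $\delta=\varepsilon\sigma_{t,I_t}$.
- Then, for each arm independently, draw a private sign $Y'_{t,a}$ with mean $\varepsilon\tau_{t,a}(1-2U_a)$. Update $U_a$ using $Y'_{t,a}$ and $\delta=\varepsilon\tau_{t,a}$.

Every update has $\delta\le\zeta\to0$, so Lemma 4.2 applies. Define the *score* of expert $j$ by
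$$
S_j=\sum_{t=1}^TX_{t,e_t(j)},\qquad X_{t,a}=\sigma_{t,a}\mathbf 1(I_t=a)Y_{t,a}+\tau_{t,a}Y'_{t,a}.
$$
The next two lemmas say that gains amplify scores by the factor $1+r$, and that some score is large. Their proofs are in Appendices B.3 and B.4. Both hold uniformly over learners.

**Lemma 4.3.** Under Assumption 4.1, the learner's expected total gain is $T/2$, and
$$\mathbb E\max_j\Big|\sum_tY_{t,e_t(j)}-(1+r)S_j\Big|=o(\sqrt{KTH}).$$

**Lemma 4.4.** Under Assumption 4.1, $\mathbb E\max_jS_j\ge(1-3\gamma-o(1))\sqrt{2KTH}$.

The private signs are needed because the learner could concentrate on a short list of promising experts. Of the $\log N$ units of information that single out the best expert, only $\log(N/K)$ can safely be made visible.

## 5 Minimax analysis

We begin with the multi-armed bandit. The proof is deferred to Appendix C.2.

**Theorem 5.1 (Value of the bandit game).** As $K\to\infty$, uniformly over $T\ge1$,
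$$V(K,T)=(1+o(1))\,T\,\Gamma\Big(\frac{K\log K}T\Big).$$
In particular, if also $T/(K\log K)\to\infty$, then
$$V(K,T)=(1+o(1))\sqrt{\frac{KT\log K}{2}}.$$

For long horizons, bandit feedback thus multiplies the full-information value by exactly $\sqrt K$, to first order. When $T=o(K\log K)$, the value is $(1-o(1))T$, even if the learner has time to pull every arm many times. The function $\Gamma$ describes the whole transition.

Theorem 5.1 follows from a finite-sample statement, proved in Appendix C.1.

**Theorem 5.2 (Finite-sample bounds).** There is a universal constant $C$ such that, for all $K\ge2$ and $T\ge1$,
$$-C\sqrt{KT}\ \le\ V(K,T)-T\,\Gamma\Big(\frac{K\log K}T\Big)\ \le\ 15\sqrt{KT}.$$
For $K\ge256$, the number $15$ can be replaced by $2.6$.

With expert advice, the second term of (1) also matters. It too has the right constant; see Appendix C.3.

**Theorem 5.3 (Expert advice).** If $K\to\infty$, $N\ge K$ and $T/(K\log N)\to\infty$, then
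$$V(K,N,T)=(1+o(1))\sqrt{\frac{KT}2}\Big(\sqrt{\log N}+\sqrt{\log\frac NK}\Big).$$

The coefficient of $\sqrt{KT\log N}$ rises from $1/\sqrt2$ to $\sqrt2$ as $\log N/\log K$ goes from one to infinity. Algorithm 1 is asymptotically minimax throughout this range. The lower bound needs only binary gains and advice drawn before play begins.

## 6 Discussion

We found the first-order value of the adversarial bandit game with many arms, with and without expert advice. Our results do not give the leading constant for a fixed number of arms, or the exact size of the remainder in Theorem 5.2. For expert advice, they leave open the constant when $T$ is comparable to $K\log N$. Both adversaries react to the learner, so the lower bounds do not apply to oblivious opponents. Extending the constructions to feedback graphs and continuous action sets is a natural next step.

## Appendix A. Proofs of Section 3

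### A.1 Proof of Lemma 3.1

Write $z=z(\kappa)$ and $\mathcal L(y)=\coth y-1/y$. Then $\alpha(\kappa)=\frac12+\frac12\mathcal L(\kappa/2)$. For $y>0$,
$$\mathcal L'(y)=\frac1{y^2}-\frac1{\sinh^2y}>0,\qquad \mathcal L''(y)=\frac{2\cosh y}{\sinh^3y}-\frac2{y^3}<0,$$
where the last step is Lazarević's inequality $(\sinh y/y)^3>\cosh y$. So $\alpha$ is concave and increases from $1/2$ to $1$, with initial slope $1/12$.

**Part 1.** For fixed $v$, the maximum of $\kappa(v-u)-\mathrm{kl}(u,v)$ is $\kappa v+\log(1-v+ve^{-\kappa})$. It is attained only at $u=ve^{-\kappa}/(1-v+ve^{-\kappa})$. The resulting function of $v$ is strictly concave. Its derivative vanishes when $1-v+ve^{-\kappa}=1/z$, that is, at $v=\alpha(\kappa)$. Substitution gives the formulas. Finally, $u\le(\frac12+\frac\kappa{12})/(1+\frac\kappa2)\le\frac12$.

**Part 2.** Since $(\log z)'=1-\alpha$ and $z(0+)=1$,
$$c(\kappa)=\alpha(\kappa)-1+\int_0^1\alpha(s\kappa)\,ds.$$
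Thus $c$ is concave and increases from $0$ to $1$, with initial slope $\frac1{12}+\frac1{24}=\frac18$.

**Part 3.** At $g=0$ and $g=1$, the quantity $1-x$ equals $z$ and $ze^{-\kappa}$, respectively. In both cases $-\log(1-x)-x=z-1-\log z$. Convexity in $g$ gives the claim.

**Part 4.** The divergence is jointly convex and lower semicontinuous, so $\Gamma$ is concave and the maximum is attained. For $x>0$, Slater's condition gives a multiplier $m\ge0$ with
$$\Gamma(x)=\sup_{u,v}\{v-u-m(\mathrm{kl}(u,v)-x)\},$$
and every optimal pair attains this supremum. Since $\mathrm{kl}(0,1)=\infty$, we have $\Gamma(x)<1$, which forces $m>0$. Take $\kappa=1/m$. The two lower bounds follow by choosing $u=1/2$ and $u=0$. The bound $\sqrt{x/2}$ is Pinsker's inequality. ∎

### A.2 Proof of Proposition 3.2

Since $R_T\le T$, we may assume $32M\eta<1$. Let $\mathbb E_t$ condition on everything determined before $I_t$ is drawn, including $g_t$. Sums over arms are restricted to $p_{t,a}>0$, which covers all recommended arms.

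**Optimism.** Put $y=\lambda(g_{t,a}-\alpha_{t,a})$. Then
$$\mathbb E_te^{\lambda(g_{t,a}-\hat g_{t,a})}=e^y(1-y)\le1.$$
Writing $G_j=\sum_tg_{t,e_t(j)}$, we get $\mathbb Ee^{\lambda(G_j-\hat G_{T,j})}\le1$ for each $j$. By Jensen's inequality,
$$
\mathbb E\max_j(G_j-\hat G_{T,j})\le\frac{\log N}\lambda. \tag{3}
$$

**Cost of one estimate.** Let $s=\eta/\lambda$ and $b=1+s/2$. For $x<1/b$,
$$
0\le\frac{(1-x)^{-s}-1}{s}-x\le\frac{1+s}{b^2}\big[-\log(1-bx)-bx\big]. \tag{4}
$$
Indeed, both expressions and their first derivatives vanish at zero. Their second derivatives are $(1+s)(1-x)^{-2b}$ and $(1+s)(1-bx)^{-2}$, and $(1-x)^b\ge1-bx>0$.

Fix $t$ and drop it from the subscripts. Put
$$x=\frac{\lambda(g_I-\alpha_I)}{p_I},\qquad d=\frac{p_I}\eta\big[(1-x)^{-s}-1\big].$$
Apply (4) and Part 3 of Lemma 3.1 with $\kappa=b\lambda/p_I$. This gives
$$
0\le d-(g_I-\alpha_I)\le\frac{1+s}b\,c\Big(\frac{b\lambda}{p_I}\Big)\le(1+s)\,c\Big(\frac\lambda{p_I}\Big)\le c\Big(\frac\lambda{p_I}\Big)+\frac\eta{8p_I}, \tag{5}
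$$
where the last two steps use Part 2. Since $(1+s)/b\le2$ and $c\le1$, we also have $|d|\le3$.

**Potential.** Define
$$W_t=\min_{\nu>\max_j\hat G_{t,j}}\Big\{\nu-\frac1{\eta M}\sum_j\log\big(1-e^{\eta(\hat G_{t,j}-\nu)}\big)\Big\}.$$
The minimizer for $W_{t-1}$ is $\nu_t$, and $W_T\ge\max_j\hat G_{T,j}$. Choosing $e^{\eta\nu}=1+N/M$ shows that $W_0\le[1+\log(1+N/M)]/\eta$.

Let $y_j=q_j(e^{\eta\hat g_{e(j)}}-1)$. We have $e^{\eta\hat g_a}=e^{\eta\alpha_a}[1+\mathbf 1(I=a)\eta d/p_a]$ and $\eta<1/32$. Hence
$$
\sum_jy_j=\sum_ap_a(e^{\eta\alpha_a}-1)+\eta de^{\eta\alpha_I}\le\eta\Big(\sum_ap_a\alpha_a+d\Big)+7\eta^2,\qquad\sum_j|y_j|\le5\eta.
$$
In particular, $My_j\le1/2$. The identity
$$1-e^{\eta(\hat G_{t,j}-\nu_t)}=\big(1-e^{\eta(\hat G_{t-1,j}-\nu_t)}\big)(1-My_j)$$
shows that $\nu_t$ is feasible for $W_t$. Using $-\log(1-y)\le y+y^2$ for $y\le1/2$, we obtain
$$W_t-W_{t-1}\le\frac1\eta\sum_j(y_j+My_j^2)\le\sum_ap_a\alpha_a+d+32M\eta.$$

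**Final steps.** We have $\mathbb E_t\alpha_I=\sum_ap_a\alpha_a$ and $\mathbb E_t[1/p_I]\le K$. Since $c$ is concave and increasing, (5) yields
$$\mathbb E_t[W_t-W_{t-1}-g_{t,I_t}]\le c(\lambda K)+\frac{\eta K}8+32M\eta.$$
Summing over $t$ and adding (3) proves the first claim. For (1), minimize over $\eta$ and take $\lambda=\kappa/K$, with $\kappa$ given by Part 4 of Lemma 3.1 at $x=K\log N/T$. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Lemma 4.1

We work in the filtration of the learner's observations. Put $D=K\ell/T$, so that $\mathrm{kl}(u,v)\le D\le\Lambda$. Given the past and $I_t$, the observation $y_t$ is Bernoulli with mean $w_t=u+\pi_{I_t}(v-u)$. Define
$$\xi_t=\log\frac{P_{w_t}(y_t)}{P_v(y_t)},\qquad Z_{t,a}=\sum_{s\le t}\xi_s\mathbf 1(I_s=a),\qquad m_a=\max_{0\le t\le T}(-Z_{t,a}).$$
A pull of arm $a$ replaces $\log(\rho/\pi_a)$ by the positive part of $\log(\rho/\pi_a)+\xi_t$. Solving this recursion gives, after round $T$,
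$$
\log(\rho/\pi_a)=Z_{T,a}+m_a. \tag{6}
$$

**Bounding $m_a$.** The process $e^{-Z_{t,a}}$ is a nonnegative martingale with mean one. Thus $\mathbb P(m_a\ge y)\le e^{-y}$ and $\mathbb Ee^{m_a/2}\le2$. Jensen's and Markov's inequalities give
$$\mathbb P\Big(\frac1K\sum_am_a>2\log\Lambda\Big)\le\frac2\Lambda.$$

**Bounding $Z_{T,a}$.** Let $\phi(y)=e^{-y}-1+y\ge0$. Given the past and $I_t$, both $\xi_t$ and $\phi(\xi_t)$ have mean $\mathrm{kl}(w_t,v)\le D$.

The variable $\xi_t$ is positive only when $y_t=0$, which has probability $1-w_t\ge(1-\rho)(1-u)\ge1/4$. Therefore its positive value satisfies $\xi_t\le1+\phi(\xi_t)\le1+4D$. The elementary inequality $y^2\le(2+\max\{y,0\})\phi(y)$ now bounds the conditional second moment of $\xi_t$ by $(3+4D)D$. By Chebyshev's inequality,
$$\mathbb P\Big(\frac1K\sum_aZ_{T,a}>\ell+1\Big)\le\frac{T(3+4D)D}{K^2}\le\frac{7\Lambda^2}K.$$

**Final steps.** Outside these two events, (6) and Jensen's inequality give
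$$\sum_a\pi_a\ge K\rho\,e^{-\ell-1-2\log\Lambda}=\Lambda.$$
The conditional probability that all arms are dead is then $\prod_a(1-\pi_a)\le1/K$. ∎

### B.2 Proof of Lemma 4.2

The sign is fair because $\mathbb E(1-2U)=0$. Given $Y$, the state $U$ has density $1+\delta Y(1-2u)$ and distribution function $u+\delta Yu(1-u)$. Hence $U^+$ is conditionally uniform. Finally,
$$h(U^+)-h(U)=\log\big(1+\delta Y(1-U)\big)-\log(1-\delta YU)=\delta Y-\frac{\delta^2}2(1-2U)+O(\delta^3).\qquad∎$$

### B.3 Proof of Lemma 4.3

Here and in Appendix B.4, constants may depend on $\gamma$. The *public history* consists of the advice table, the pulls and the observed signs. Let $\mathcal F_t$ be generated by the public history and the private signs through round $t$.

**The learner's gain.** Apply Lemma 4.2 to each update in turn. Given $\mathcal F_t$ and everything from earlier blocks, the current states are independent and uniform. Likewise, given $\mathcal F_{t-1}$ and $I_t$, the observed sign and the $K$ private signs of round $t$ are independent and fair. The learner therefore earns $T/2$ in expectation. Since $p_t$ depends only on the public history, the private signs are independent of the entire public history.

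**Decomposition.** Fix a round and an arm $a$, and suppress both indices. Let $\chi=\mathbf 1(I=a)$. Let $U$ and $U^{\rm new}$ be the states before and after the round, and put $m=\varepsilon\sigma(1-2U)$. Applying (2) to the updates gives
$$\frac{h(U^{\rm new})-h(U)}\varepsilon=X-\frac\varepsilon2(\sigma^2\chi+\tau^2)(1-2U)+O\big(\varepsilon^2(\sigma^3\chi+\tau^3+\tau^2\sigma\chi)\big).$$
The term $\tau^2\sigma\chi$ accounts for the change of state between the two updates. Now use $p\sigma^2+\tau^2=2\sigma/(1+r)$, $\sigma\le K/\gamma$ and $\tau^2\le2\sigma$ to obtain
$$
X-\frac Y{1+r}=\frac{h(U^{\rm new})-h(U)}\varepsilon+\frac{m\sigma}2(\chi-p)+\frac{m-Y}{1+r}+O\big(\zeta^2(1+\sigma\chi)\big). \tag{7}
$$
We sum (7) along the advice of each expert. For each term, we bound the expected maximum over experts of the absolute value of its sum.

**First term.** It telescopes within blocks. Given the table, the $B$ initial states along an expert's advice are independent and uniform, and so are the $B$ final states. Since $\mathbb Ee^{|h(U)|/2}<\infty$, an exponential moment bound gives the contribution $O((B+H)/\varepsilon)=O(KH/\zeta)=O(\zeta^2T)$.

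**Other terms.** We use a standard consequence of Freedman (1975). If $N$ martingales start at zero, have increments bounded by $b$, and have total conditional variance at most $w$, then the expected maximum of their final absolute values is $O(\sqrt{wH}+bH)$.

In the filtration that includes the states, $\sigma(\chi-p)$ is a martingale difference whose size and conditional variance are at most $K/\gamma$. Since $|m|\le\zeta$ and $KH\le T$, the second term contributes $O(\zeta\sqrt{KTH})$. The third is a bounded martingale difference and contributes $O(\sqrt{TH})$. For the fourth, $1+\sigma\chi\le2+\sigma(\chi-p)$ gives $O(\zeta^2T)$.

All contributions are $o(\sqrt{KTH})$, because $\zeta^2T=\zeta^{1/2}\sqrt{KTH}$, $\zeta\to0$ and $K\to\infty$. ∎

### B.4 Proof of Lemma 4.4

#### B.4.1 Few experts can be watched

Put $V_0=(1-2\gamma)KT$. Call expert $j$ *watched* if $\sum_t\sigma_{t,e_t(j)}<V_0$. This event is determined by the public history.

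Write $a_{b,j}$ for the table entries, and let $n_0=\lceil K/\gamma^4\rceil$. Call the table *balanced* if, for every $f\in[0,1]^{B\times K}$ and every set $J$ of $n_0$ experts,
$$
\frac1{Bn_0}\sum_{b}\sum_{j\in J}f_{b,a_{b,j}}\ \ge\ \frac1{BK}\sum_{b,a}f_{b,a}-\gamma^2. \tag{8}
$$
By linearity it suffices to check binary $f$. Hoeffding's inequality and a union bound show that the table is unbalanced with probability at most
$$2^{BK}N^{n_0}e^{-2\gamma^4Bn_0}\le(2/e)^{BK}\to0.$$

Take $f_{b,a}$ to be the average of $\gamma\sigma_{t,a}/K$ over block $b$. By convexity, $\frac1K\sum_a\sigma_{t,a}\ge K/(1+\gamma)$. The right side of (8) is thus at least $\gamma-2\gamma^2$. A watched expert has $\frac1B\sum_bf_{b,a_{b,j}}<\gamma-2\gamma^2$. Consequently, a balanced table always has fewer than $n_0$ watched experts.

#### B.4.2 Tilting toward one expert

Let $\theta=\sqrt{2H/(KT)}$. For each round and arm, define $\mu=\theta\sigma(1-rp\sigma)/\tau$. Then
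$$
r\theta p\sigma^2+\tau\mu=\theta\sigma,\qquad p(r\theta\sigma)^2+\mu^2\le\theta^2\sigma. \tag{9}
$$
To check the inequality, put $x=p\sigma\in[0,1)$. Then $\mu^2=\theta^2\sigma(1-rx)^2/(\frac2{1+r}-x)$, and
$$(1-r^2x)\Big(\frac2{1+r}-x\Big)-(1-rx)^2=\frac{(1-r)(1-x)}{1+r}\ge0.$$
Both $\theta\sigma$ and $\mu$ tend to zero uniformly.

Call round $t$ *active* for $j$ if $\sum_{s\le t}\sigma_{s,e_s(j)}\le V_0$. This is known before the round is played. With all quantities evaluated at $a=e_t(j)$, define
$$
L_j^{\rm pub}=\prod_{t\text{ active}}\big(1+r\theta\sigma_{t,a}\mathbf 1(I_t=a)Y_{t,a}\big),\qquad L_j=L_j^{\rm pub}\prod_{t\text{ active}}(1+\mu_{t,a}Y'_{t,a}).
$$
Let $\mathbb Q_j$ have density $L_j$ on $\mathcal F_T$. The law of the table and the conditional laws of the pulls are unchanged. In active rounds, the observed sign of arm $e_t(j)$, if pulled, has mean $r\theta\sigma$, and its private sign has mean $\mu$.

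A sign $Y$ with small mean $w$ satisfies $\mathbb E\log(1+wY)=(1+o(1))w^2/2$ and $\mathbb E\log^2(1+wY)\lesssim w^2$. By (9), under $\mathbb Q_j$, the conditional means of the increments of $\log L_j$ sum to at most $(1-2\gamma+o(1))H$. For $\log L_j^{\rm pub}$, they sum to at most $(1-2\gamma+o(1))A$, using $p\sigma\le1$. Both martingale parts have variance $O(H)$. Since $A\ge\gamma H\to\infty$, Chebyshev's inequality gives, uniformly in $j$,
$$
\mathbb Q_j\big(L_j\le N^{1-\gamma},\ L_j^{\rm pub}\le e^{(1-\gamma)A}\big)\to1. \tag{10}
$$

On the public history, $\mathbb Q_j$ has density $L_j^{\rm pub}$. Therefore
$$
\frac1N\sum_j\mathbb Q_j\big(\text{table balanced},\ j\text{ watched},\ L_j^{\rm pub}\le e^{(1-\gamma)A}\big)\le\frac{n_0e^{(1-\gamma)A}}N=\frac{n_0}Ke^{-\gamma A}\to0. \tag{11}
$$

By (9), the conditional means of the increments of $S_j$ under $\mathbb Q_j$ sum to $\theta\sum_{t\text{ active}}\sigma_{t,e_t(j)}$. If $j$ is not watched, this is at least $\theta(V_0-K/\gamma)$. The martingale part has variance $O(KT)=o((\theta KT)^2)$. Define
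$$\mathcal E_j=\big\{L_j\le N^{1-\gamma},\ S_j\ge(1-3\gamma)\theta KT\big\}.$$
Combining (10), (11) and Chebyshev's inequality, we conclude that $\frac1N\sum_j\mathbb Q_j(\mathcal E_j)\to1$.

#### B.4.3 Final steps

Let $Z=\frac1N\sum_jL_j\mathbf 1(\mathcal E_j)$, so that $\mathbb EZ\to1$. Fix $j\ne k$. The one-round factor of $L_jL_k$ has conditional mean one, unless the round is active for both experts and they recommend the same arm. In that case, by (9), its conditional mean is
$$\big(1+p(r\theta\sigma)^2\big)(1+\mu^2)\le e^{\theta^2K/\gamma}.$$
A block on which they agree thus contributes a factor of at most $e^{2H/(\gamma B)}\le2$. The number of such blocks is $\mathrm{Binomial}(B,1/K)$. Conditioning on the table gives $\mathbb E[L_jL_k]\le(1+1/K)^B$.

Each diagonal term satisfies $\mathbb E[L_j^2\mathbf 1(\mathcal E_j)]\le N^{1-\gamma}$. Since $B\lesssim\sqrt K$,
$$\mathbb EZ^2\le N^{-\gamma}+e^{B/K}\to1.$$
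Hence $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\to1$. On this event, $\max_jS_j\ge(1-3\gamma)\sqrt{2KTH}$. The negative part of $\max_jS_j$ has expectation at most $\mathbb E|S_1|\lesssim\sqrt{KT}$, which completes the proof. ∎

## Appendix C. Proofs of Section 5

### C.1 Proof of Theorem 5.2

For the upper bounds, apply (1) with $N=K$, taking $M=K$ or $M=K/256$.

For the lower bound, write $V_*=T\,\Gamma(K\log K/T)$. Lemma 3.1 gives $V_*\le\min\{T,\sqrt{KT\log K/2}\}$. If $T<K$ or $K$ is below a universal constant, the claim follows from $V(K,T)\ge0$.

Otherwise, use the adversary of Lemma 4.1. Generate its gains from independent uniform variables $\omega_{t,a}$, as $\mathbf 1(\omega_{t,a}\le v)$ for live arms and $\mathbf 1(\omega_{t,a}\le u)$ for dead arms. Define
$$\Delta=\max_{a\in[K],\,w\in\{u,v\}}\Big(Tw-\sum_t\mathbf 1(\omega_{t,a}\le w)\Big).$$
Hoeffding's lemma gives $\mathbb E\Delta\le\sqrt{T\log(2K)/2}$. Every arm earns at least $Tu-\Delta$. An arm that is live at the end was live throughout, so it earns at least $Tv-\Delta$. The learner earns at most $T(u+\rho(v-u))$ in expectation. Therefore
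$$\mathbb ER_T\ge T(v-u)\big(1-O(1/\Lambda)\big)-\sqrt{T\log(2K)/2}.$$
Concavity of $\Gamma$ gives $T(v-u)\ge(\ell/\Lambda)V_*$. It follows that
$$V_*-\mathbb ER_T\lesssim\frac{\log\Lambda}\Lambda\sqrt{KT\Lambda}+\sqrt{T\Lambda}\lesssim\sqrt{KT}.\qquad∎$$

### C.2 Proof of Theorem 5.1

Lemma 3.1 gives $V_*\gtrsim\min\{T,\sqrt{KT\log K}\}$. If $T\ge K\sqrt{\log K}$, this minimum is at least $(\log K)^{1/4}\sqrt{KT}$. Theorem 5.2 then yields $V(K,T)/V_*\to1$ uniformly.

For smaller $T$, choose an integer $m$ with $K\sqrt{\log K}\le mT\le2K\sqrt{\log K}$. Restarting a learner every $T$ rounds shows that $V(K,mT)\le mV(K,T)$. Hence
$$1\ge\frac{V(K,T)}T\ge\frac{V(K,mT)}{mT}\ge(1-o(1))\,\Gamma\big(\tfrac12\sqrt{\log K}\big)\to1.$$
In this range $V_*/T\to1$ as well. The last assertion follows from $\Gamma(x)\sim\sqrt{x/2}$ as $x\to0$. ∎

### C.3 Proof of Theorem 5.3

Write $F=\sqrt{KT/2}\,(\sqrt H+\sqrt A)$.

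**Upper bound.** Take $M=K/\log K$ in (1). The first term is at most $\sqrt{KTH/2}$. The second is at most
$$(1+o(1))\sqrt{KT/2}\,\Big(\sqrt A+\sqrt{1+\log(1+\log K)}\Big).$$
Since $\log\log K=o(H)$, their sum is at most $(1+o(1))F$.

**Lower bound.** Fix $\gamma\in(0,1/10)$. By passing to subsequences, it suffices to consider three cases.

*Case 1: $A<\gamma H$.* Then $\log K>(1-\gamma)H$, and Theorem 5.1 gives
$$V(K,N,T)\ge V(K,T)\ge\frac{\sqrt{1-\gamma}-o(1)}{1+\sqrt\gamma}\,F.$$

*Case 2: $A\ge\gamma H$ and $H\le\sqrt K$.* Round $T$ down to a multiple of $B$. This changes $F$ by a factor $1-o(1)$, and Assumption 4.1 then holds. By Lemmas 4.3 and 4.4, every learner has
$$\mathbb ER_T=\frac12\,\mathbb E\max_j\sum_tY_{t,e_t(j)}\ge(1-3\gamma-o(1))\,\frac{1+r}2\sqrt{2KTH}=(1-3\gamma-o(1))F.$$

*Case 3: $H>\sqrt K$.* Let $m=\lceil H/\sqrt K\rceil$, $N'=\lfloor N^{1/m}\rfloor$ and $T'=\lfloor T/m\rfloor$. The triple $(K,N',T')$ falls under Case 2, with $\log N'\sim\log(N'/K)\sim H/m$ and $T'\sim T/m$.

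Play $m$ such games in succession, using $(N')^m\le N$ experts indexed by $[N']^m$. In game $i$, each expert follows the advice specified by its $i$-th coordinate. The total regret is the sum of the regrets in the $m$ games. Case 2 applies to each game conditionally on the earlier ones, so
$$V(K,N,T)\ge(1-3\gamma-o(1))\,m\sqrt{2K\cdot\frac Tm\cdot\frac Hm}\ge(1-3\gamma-o(1))F.$$

Letting $\gamma\to0$ finishes the proof. ∎
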